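# The Cost of Finitely Many Revisions in Worst-Case Optimal Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desmettre, Merkel, Mickel and Steinicke solved the worst-case crash problem of a logarithmic investor with stochastic market coefficients, provided that the indifference strategy, obtained from a backward stochastic differential equation (BSDE), lies below the Merton strategy. We determine how closely their value can be approached with on average $n$ revisions of the pre-crash portfolio. We work in a Brownian market with a bounded Merton strategy and assume that the integrand of the BSDE is continuous and has enough moments. Between revisions, either the risky fraction or, under a bound on leverage, the number of shares stays fixed. With revisions at arbitrary stopping times, the minimal loss is $(\frac{2\sqrt2}{3}I^{3/2}+o(1))\,n^{-1/2}$, where $I$ is an explicit functional of the BSDE solution. If each date must be chosen at the preceding revision, it is $(\sqrt2\,I^{3/2}+o(1))\sqrt{\log n/n}$. We also find the exact constants for equidistant dates and for sampling the indifference strategy. For fixed fractions, $I$ is positive in Heston's model with a linear market price of risk, whereas constant coefficients permit a loss of $O(1/n)$.

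**MSC (2020):** 91G10; 93E20; 60H10; 60G40

**Key words:** worst-case approach, indifference strategies, discrete rebalancing, asymptotic lower bounds, stochastic volatility

## 1. Introduction

In the crash model of Hua and Wilmott [10], a stock may lose a given part of its value at a time for which no distribution is specified. Korn and Wilmott [12] found the portfolio with the best worst-case logarithmic utility. It makes all crash times equally harmful, a principle developed further by Korn and Menkens [11] and Seifried [17].

Desmettre, Merkel, Mickel and Steinicke [5] carried this principle over to stochastic market coefficients. They describe the indifference strategy $\hat\pi$ by the solution $(Y,Z)$ of a BSDE and prove that it is optimal if it does not exceed the Merton strategy $\pi^M$. With constant coefficients, $\hat\pi$ is a smooth function of time. In [5] it has a Brownian component, given by $Z$. The numerical experiments there evaluate $\hat\pi$ on a time grid. This raises the question of what is lost by acting only at finitely many dates, and how far that loss can be reduced.

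Without a crash, discrete trading is cheap. The cost of a deviation from the optimum is quadratic, and $n$ trades lead to a loss of order $1/n$, see Rogers [16]. Sharp bounds for tracking problems and small costs are given by Fukasawa [9], Cai, Rosenbaum and Tankov [4] and Altarovici, Muhle-Karbe and Soner [1]. Liu and Muhle-Karbe [13] show that a binding portfolio constraint makes proportional costs more severe. In the worst-case literature, the closest work is that of Belak, Menkens and Sass [2], who characterize the value under proportional costs with constant coefficients. We know of no sharp discretization rates for the worst-case problem.

Under a crash threat, the cost of a deviation is no longer quadratic. An exposure above the optimum is punished as soon as it occurs, and an exposure below it costs growth at first order. Two processes measure these effects. The *crash density* $w$ comes from the slope of the BSDE's generator. The *tracking volatility* $s$ comes from $Z$. Put $I=\mathbb E\int_0^T(w_ts_t)^{2/3}dt$. Under the assumptions of Section 2, which include $\hat\pi\le\pi^M$ and, for fixed shares, a bound on leverage, we prove the following.

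- With revisions at arbitrary stopping times, the minimal loss is $(\frac{2\sqrt2}3I^{3/2}+o(1))\,n^{-1/2}$. A rule with an asymmetric band attains it (Theorem 6).
- With dates scheduled one step ahead, it is $(\sqrt2\,I^{3/2}+o(1))\sqrt{\log n/n}$. If $I>0$, scheduling thus multiplies the loss by $(\frac32+o(1))\sqrt{\log n}$, whatever the model (Theorem 8).
- With equidistant dates, the leading constant becomes $\sqrt{2T}\,\mathbb E\int_0^T w_ts_t\,dt$. Sampling $\hat\pi$ at these dates has the constant $\sqrt{2T}\sup_\tau\mathbb E s_\tau$, which is strictly larger unless $s\equiv0$ (Theorems 8 and 12).
- The results apply to Heston's model with a linear market price of risk, for every Feller index. For fixed shares and $\pi^M<1$, the constant $I$ decreases strictly in the correlation between price and variance, although the value in [5] does not depend on it (Proposition 13).

The band is the cash management rule of Miller and Orr [14], and bounding impulse control problems by test functions is classical. Our problem, however, has no state constraint, and an investor may well accept rare large exposures. The main step is to show that the Snell envelope of *any* good strategy acts as a ceiling which is too rigid to absorb the tracking error. The factor $\sqrt{2\log n}$ has the same origin as Lévy's modulus of continuity. We do not treat the additional Lévy jumps of [5].

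Section 2 sets up the problem, and Section 3 derives general bounds for the loss. Sections 4 and 5 solve the event-driven and the scheduled problem. Section 6 gives examples. Two technical proofs are placed in the appendices.

## 2. Financial Market Model and Revision Problem

Let $\bar W=(\hat W,\tilde W)^\top$ be a two-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $\rho\in[-1,1]$ put $\mathbf e=(\rho,\sqrt{1-\rho^2})$ and $W=\mathbf e\bar W$. The money market account earns a progressively measurable rate $r$ with $\mathbb E\int_0^T|r_t|dt<\infty$. Outside the crash, the stock satisfies
$$dS_t=S_t\big[(r_t+\sigma_t^2\pi^M_t)\,dt+\sigma_t\,dW_t\big].$$
At an unknown stopping time $\tau$, possibly infinite, it loses the fraction $l\in(0,1)$ of its value. We assume throughout:

**(A1)** $\sigma$ and $\pi^M$ are non-negative, continuous and adapted, and $\pi^M$ is bounded.

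A pre-crash strategy $\pi$ is the fraction of wealth in the stock. Its *crash exposure* is $\Upsilon=-\log(1-l\pi)$, so that $\pi=p(\Upsilon)$ with $p(y)=(1-e^{-y})/l$. We call $\pi$ *admissible* if $\Upsilon$ is adapted, real-valued, non-negative and càdlàg. Set
$$f(t,y)=\tfrac12\sigma_t^2\big(\pi^M_t-p(y)\big)^2,\qquad y\ge0 .$$
As in [5], the investor follows $\pi^M$ after the crash; see also Remark 15. By Itô's formula, as in [5, Lemma 6], the worst-case expected logarithmic utility falls short of the crash-free Merton value by
$$R(\pi)=\sup_{\tau\le T}\mathbb E\Big[\Upsilon_\tau+\int_0^\tau f(t,\Upsilon_t)\,dt\Big].\tag{1}$$
The supremum is over stopping times. We may omit $\tau=\infty$ because $\Upsilon_T\geq0$. The indifference BSDE of [5] is
$$Y_t=\int_t^Tf(u,Y_u)\,du-\int_t^TZ_u\,d\bar W_u,\qquad \hat\pi=p(Y).\tag{2}$$
Our second standing assumption places us in the regime where [5] proves optimality.

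**(A2)** Equation (2) has a solution with $0\le\hat\pi\le\pi^M$. Moreover, $Z$ is continuous and $\Sigma:=\sup_t(\sigma_t+|Z_t|)$ belongs to $L^8$.

Since $f\le C\sigma^2$, we have $\mathbb E\sup_tY_t<\infty$ and $R(\hat\pi)=Y_0$. The *loss* of a strategy is
$$\mathcal L(\pi)=R(\pi)-Y_0 .$$
Here and below, constants do not depend on $n$ or $\varepsilon$.

**Definition 1.** A *discrete strategy* is an admissible strategy together with stopping times $0=\tau_0<\dots<\tau_{N-1}<T$, where $N$ is a.s. finite and $\tau_j=T$ for $j\ge N$. At these $N$ *revision times* the fraction is chosen freely. At all other times one of the following conventions applies:

- **(P)** the proportion $\pi$ stays constant, and we put $\iota=0$;
- **(S)** the number of shares stays constant, and we put $\iota=1$.

The strategy is *scheduled* if $\tau_{j+1}$ is $\mathcal F_{\tau_j}$-measurable for every $j$.

Convention (P) is a time discretization of the portfolio process. Convention (S) is buy-and-hold trading. For (S) only, we need one of the following bounds.

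**(A3)** $\hat\pi$ is bounded by a constant smaller than $1/l$.

**(A3′)** $\hat\pi$ is bounded by a constant smaller than $1$.

Between revisions,
$$d\pi_t=\iota\,\pi_t(1-\pi_t)\big[\sigma_t^2(\pi^M_t-\pi_t)\,dt+\sigma_t\,dW_t\big].$$
In particular, $\{0\}$, $(0,\infty)$ and $[0,1]$ are invariant. Put $a(\pi)=l\pi(1-\pi)/(1-l\pi)$. By Itô's formula, $G=Y-\Upsilon$ satisfies between revisions
$$dG_t=\zeta_t\,d\bar W_t+\mu_t\,dt,\qquad \zeta=Z-\iota\,a(\pi)\sigma\mathbf e,\qquad|\mu|\le C\sigma^2 .\tag{3}$$
Under (S), the bound holds as long as $\pi$ stays below a constant smaller than $1/l$. We define
$$\xi=Z-\iota\,a(\hat\pi)\sigma\mathbf e,\qquad s=|\xi|.$$
On the same range of $\pi$,
$$|\zeta-\xi|\le C\sigma|\pi-\hat\pi|\le C\sigma|G|.\tag{4}$$
Finally, let
$$\eta_t=-\partial_yf(t,Y_t)=\sigma_t^2(\pi_t^M-\hat\pi_t)(1/l-\hat\pi_t),\qquad\Gamma_t=e^{-\int_0^t\eta_u\,du},$$
$$w=\Gamma\eta,\qquad I=\mathbb E\int_0^T(w_ts_t)^{2/3}dt .$$
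Thus $w$ is the conditional density of a crash time with intensity $\eta$. The processes $w$ and $s$ are continuous, with $0\le w\le\eta\le C\Sigma^2$ and $s\le C\Sigma$.

*Remark 2.* In (1), a crash at a revision time hits the revised position. Replacing $\Upsilon_\tau$ by $\Upsilon_{\tau-}$ does not change our theorems. For a discrete strategy it can only increase $R$, as one sees by delaying the crash slightly and using Fatou's lemma. All our upper bounds also cover left limits.

## 3. Bounds for the Loss of a Strategy

Expanding the square in $f$ and using the concavity of $p$ together with $\hat\pi\le\pi^M$, we obtain the first inequality in
$$\tfrac12\sigma_t^2\big(p(y)-\hat\pi_t\big)^2\le f(t,y)-f(t,Y_t)-\eta_t(Y_t-y)\le C\sigma_t^2(y-Y_t)^2,\qquad y\geq0.\tag{5}$$
The second follows from $|\partial_{yy}f|\le C\sigma^2$.

### 3.1. The Ceiling of a Strategy

The first lemma linearizes around the BSDE, as in the comparison argument of [7].

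**Lemma 3.** *Let $\pi$ be admissible with $\mathcal L(\pi)<\infty$. There are a càdlàg process $D\ge0$, a continuous local martingale $\Lambda$ with $\Lambda_0=\mathcal L(\pi)$, and a non-decreasing process $A$ with $A_0=0$ such that*
$$H:=Y+D-\Upsilon\ge0,\qquad \Gamma D=\Lambda-A,$$
$$\mathbb E\int_0^T\Big(w_tH_t+\tfrac12\Gamma_t\sigma_t^2(\pi_t-\hat\pi_t)^2\Big)dt\le\mathcal L(\pi).\tag{6}$$

*Proof.* The reward $\Upsilon+\int_0^\cdot f(t,\Upsilon_t)dt$ is non-negative and càdlàg. Its Snell envelope is therefore a càdlàg supermartingale which dominates it, equals it at $T$ and starts at $R(\pi)$, see [6]. Write this envelope as $V+\int_0^\cdot f(t,\Upsilon_t)dt$, and its Doob–Meyer decomposition as $R(\pi)+M^0-A^0$. The local martingale $M^0$ is continuous because the filtration is Brownian.

Put $D=V-Y$, so that $H=V-\Upsilon\ge0$. Let $q_t$ be the middle term of (5) at $y=\Upsilon_t$. Since $Y-\Upsilon=H-D$,
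$$d(\Gamma D)=\Gamma\,(dM^0-Z\,d\bar W)-\Gamma\big(dA^0+(\eta H+q)\,dt\big)=:d\Lambda-dA .$$
We have $\Lambda\ge\Gamma D\ge-\sup_t Y_t$, so $\Lambda$ is a supermartingale. Moreover, $D_T=\Upsilon_T\ge0$ gives $\Lambda_T\ge A_T$. Hence $\Lambda_t\ge\mathbb E_tA_T\ge A_t$. This proves $D\ge0$ and $\mathbb EA_T\le\mathcal L(\pi)$, and (6) follows from (5). ∎

We regard $Y+D$ as a ceiling for the exposure and $H$ as the cushion below it. For a good strategy, the ceiling fluctuates almost exactly like $Y$.

**Lemma 4.** *Assume (A3) under (S). Let $\varepsilon=\varepsilon_n\to0$, and let $\pi^n$ be admissible with $\mathcal L(\pi^n)\le K\varepsilon$. For $k>K\vee\sigma_0$ put*
$$\theta=\inf\{t:\Lambda_t\ge k\varepsilon\text{ or }\sigma_t\ge k\}\wedge T.$$
*Then $\sup_n\mathbb P(\theta<T)\to0$ as $k\to\infty$. On $[0,\theta]$ we have $D\le C_k\varepsilon$ and $D=D_0+M+F$, where $M$ is a continuous martingale starting at zero and*
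$$\mathbb EM_\theta^2\le C_k\varepsilon^2,\qquad\int_{[0,\theta]}|dF|\le C_k\varepsilon,\qquad dF\le C_k\varepsilon\,dt.$$
*Furthermore, $\mathbb E\int_0^\theta|\zeta_t-\xi_t|^2dt\le C_k\varepsilon$ for large $n$.*

*Proof.* The maximal inequality for $\Lambda\ge0$ gives $\mathbb P(\theta<T)\le K/k+\mathbb P(\Sigma\ge k)$. On $[0,\theta]$, both $\eta$ and $1/\Gamma$ are bounded by $C_k$, and $0\le A\le\Lambda\le k\varepsilon$. Take
$$M=\int\Gamma^{-1}d\Lambda,\qquad F=\int\eta D\,dt-\int\Gamma^{-1}dA .$$
The estimates for $D$, $M$ and $F$ follow. Since $\Upsilon\le Y+C_k\varepsilon$ on $[0,\theta]$, inequality (4) applies there for large $n$. Together with (6), it gives the last assertion. ∎

### 3.2. A Verification Inequality

For a bounded progressively measurable process $b\ge0$, define
$$J^b_t=\Gamma_t^{-1}\,\mathbb E_t\int_t^Tw_ub_u\,du .$$
This process is continuous, and $0\le J^b\le\|b\|_\infty$. Moreover, $J^b+\int_0^\cdot\eta(b-J^b)dt$ is a local martingale dominated by $C(1+\Sigma^2)$, hence a square integrable martingale.

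**Lemma 5.** *Let $\varepsilon>0$ and $U=Y+\varepsilon J^b$. Every admissible strategy satisfies*
$$\begin{aligned}\mathcal L(\pi)\le{}&\varepsilon\,\mathbb E\int_0^Tw_tb_t\,dt+\mathbb E\sup_t(\Upsilon_t-U_t)^+\\&+\mathbb E\sup_t\int_0^t\eta_u(U_u-\Upsilon_u-\varepsilon b_u)\,du+C\,\mathbb E\int_0^T\sigma_t^2G_t^2\,dt .\end{aligned}\tag{7}$$

*Proof.* The process $U+\int_0^\cdot[f(t,Y_t)+\varepsilon\eta(b-J^b)]dt$ is a martingale with mean $Y_0+\varepsilon J_0^b$. Subtract it from the reward in (1) and apply the upper bound in (5). ∎

## 4. Solution to the Event-Driven Problem

Let $\mathcal L_n^{\rm ev}$ be the infimum of $\mathcal L(\pi)$ over all discrete strategies with $\mathbb EN\le n$.

**Theorem 6.** *Assume (A1), (A2) and, under (S), also (A3). Then*
$$\lim_{n\to\infty}\sqrt n\,\mathcal L^{\rm ev}_n=\frac{2\sqrt2}{3}\,I^{3/2}.$$

We call $\beta$ a *band* if it is adapted, bounded, bounded away from zero, and constant in time on the intervals $[u_i,u_{i+1})$ of a finite deterministic partition of $[0,T]$.

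**Lemma 7.** *There is a sequence of bands along which both $w\beta$ and $s^2/\beta^2$ converge to $(ws)^{2/3}$ in $L^1(dt\otimes\mathbb P)$.*

*Proof.* Put $\beta^*=(s^2/w)^{1/3}$, with the value $0$ on $\{s=0\}$ and $\infty$ on $\{s>0=w\}$. Let $\beta_k=(\beta^*\vee k^{-1})\wedge k$. Both expressions converge pointwise along $\beta_k$ and are dominated by $(ws)^{2/3}+w+s^2$. Each $\beta_k$ is a limit in measure of bands with values in $[1/k,k]$. ∎

### 4.1. The Lower Bound

Put $\varepsilon=n^{-1/2}$ and consider discrete strategies $\pi^n$ with $\mathbb EN\le n$. Passing to a subsequence, we may assume that $\mathcal L(\pi^n)/\varepsilon$ has a finite limit $\ell$. Fix a band $\beta$, a number $c>0$ and the stopping time $\theta$ of Lemma 4. Define
$$x_t=\frac{H_t}{c\,\varepsilon\beta_t}\ge0,\qquad\psi_0(x)=-\tfrac13x(3-x)^2\,\mathbf 1_{\{x<3\}} .$$
On $[0,\infty)$, the function $\psi_0$ takes values in $[-\frac43,0]$. Its derivative is Lipschitz and bounded by $3$, and
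$$\tfrac12\psi_0''(x)=\chi(x):=(2-x)\mathbf 1_{\{x<3\}}\quad\text{for }x\neq3.$$

We apply Itô's formula to $\psi_0(x_t)$ on $[0,\theta]$. It is valid for functions with a Lipschitz derivative, see [15, Theorem IV.71]. Recall that $H=G+D$.

- Each jump at a revision time or a partition point changes $\psi_0(x)$ by at most $\frac43$.
- All other jumps come from $F$. Together with the continuous finite variation terms, they contribute at most $C_k/\varepsilon$ in expectation, by (3) and Lemma 4.
- The martingale part of $H$ is $\int\zeta\,d\bar W+M$. Its integrand $\zeta'$ satisfies $\mathbb E\int_0^\theta|\zeta'-\xi|^2dt\to0$ by Lemma 4.

Taking expectations, we get
$$\mathbb E\int_0^\theta\chi(x_t)\frac{|\zeta'_t|^2}{c^2\varepsilon^2\beta_t^2}\,dt\le\frac43\,n+\frac{C_k}\varepsilon .$$
As $\chi$ is bounded, this and (6) give
$$\limsup_n\mathbb E\int_0^\theta\Big(\frac{s_t^2}{\beta_t^2}\chi(x_t)+w_t\beta_tx_t\Big)dt\le\frac43c^2+\frac\ell c .$$

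For $c_1,c_2,x\ge0$ we have $c_1\chi(x)+c_2x\ge2c_1-3|c_1-c_2|$, as one checks separately for $x<3$ and $x\ge3$. With $c_1=s^2/\beta^2$ and $c_2=w\beta$, the right-hand side is integrable and independent of $n$. Letting $k\to\infty$ therefore yields
$$\mathbb E\int_0^T\Big(2\frac{s_t^2}{\beta_t^2}-3\Big|\frac{s_t^2}{\beta_t^2}-w_t\beta_t\Big|\Big)dt\le\frac43c^2+\frac\ell c .$$
By Lemma 7, $\ell\ge2cI-\frac43c^3$. The supremum of the right-hand side over $c>0$ is $\frac{2\sqrt2}3I^{3/2}$. ∎

### 4.2. The Band Strategy

Fix a band $\beta$ and a small $\varepsilon>0$. Put
$$b=\beta\big(\tfrac43\mathbf 1_{\{s>0\}}+3\cdot\mathbf 1_{\{s=0\}}\big),\qquad U=Y+\varepsilon J^b,\qquad x=\frac{U-\Upsilon}{\varepsilon\beta}.$$
The strategy is revised at the partition points $u_i<T$, whenever $x$ reaches $3$, and whenever $x$ reaches $0$ while $\Upsilon>0$. Each revision sets
$$\Upsilon=(U-\varepsilon\beta)^+ .$$
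Thus $x$ normally returns to $1$, a third of the way across its range. We have $0\le x\le3$ and $|G|\le C\varepsilon$ at all times.

By (3) and (4), between revisions $U-\Upsilon$ has a drift bounded by $C\sigma^2$ and a Brownian integrand $\zeta''$ with
$$\mathbb E\int_0^T|\zeta_t''-\xi_t|^2dt\le C\varepsilon^2.\tag{8}$$

Call a revision *singular* if it occurs at a partition point or while $U<\varepsilon\beta$. After a revision of the second kind, $\Upsilon=0$. The next revision in the same partition interval then requires $U$ to reach $3\varepsilon\beta$. The process $U\ge0$ is a martingale plus a drift of bounded expected variation. By the upcrossing inequality, the expected number of singular revisions is at most $C/\varepsilon$.

Every other revision moves $x$ from $\{0,3\}$ to $1$. It lowers $\psi_1(x)=(x-1)(x-2)$ by $2$. Apply Itô's formula to $\psi_1(x_t)$ up to the $j$-th revision and let $j\to\infty$. This shows that $N$ is integrable, so the revisions do not accumulate, and that
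$$2\,\mathbb EN\le\varepsilon^{-2}\,\mathbb E\int_0^T\frac{|\zeta_t''|^2}{\beta_t^2}dt+\frac C\varepsilon .$$
By (8),
$$\limsup_{\varepsilon\to0}\varepsilon^2\,\mathbb EN\le\frac12\,\mathbb E\int_0^T\frac{s_t^2}{\beta_t^2}dt.\tag{9}$$

Next, $\psi_2(x)=\frac13x(x-1)(x-3)$ is unchanged by non-singular revisions, and $\frac12\psi_2''=x-\frac43$. Itô's formula multiplied by $\varepsilon^2$, Doob's inequality and (8) give
$$\mathbb E\sup_t\Big|\int_0^t\big(x_u-\tfrac43\big)\frac{s_u^2}{\beta_u^2}\,du\Big|\to0 .$$
Every sequence $\varepsilon\to0$ has a subsequence along which this supremum tends to zero almost surely. For a fixed path, $\eta\beta\mathbf 1_{\{s>0\}}$ is an $L^1(dt)$-limit of functions $g\,s^2/\beta^2$, where $g$ is a step function. Since $x$ is bounded, dominated convergence gives
$$\mathbb E\sup_t\Big|\int_0^t\big(x_u-\tfrac43\big)\eta_u\beta_u\mathbf 1_{\{s_u>0\}}\,du\Big|\to0 .$$

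On $\{s=0\}$, the integrand of the third term in (7) is non-positive. That term is therefore $o(\varepsilon)$. The second term vanishes, and the fourth is $O(\varepsilon^2)$. Hence
$$\limsup_{\varepsilon\to0}\frac{\mathcal L(\pi)}\varepsilon\le\mathbb E\int_0^Tw_tb_t\,dt .\tag{10}$$

Choose $\varepsilon$ such that $n\varepsilon^2$ is a constant slightly larger than the right-hand side of (9). Then $\mathbb EN\le n$ for large $n$, and
$$\limsup_n\sqrt n\,\mathcal L_n^{\rm ev}\le\Big(\mathbb E\int_0^Tw_tb_t\,dt\Big)\Big(\frac12\,\mathbb E\int_0^T\frac{s_t^2}{\beta_t^2}dt\Big)^{1/2}.$$
Along the bands of Lemma 7, the right-hand side tends to $\frac43I\sqrt{I/2}$. This completes the proof of Theorem 6. ∎

## 5. Solution to the Scheduled Problem

Let $\mathcal L_n^{\rm sc}$ be the infimum of the loss over scheduled strategies with $\mathbb EN\le n$. Let $\mathcal L_n^{\rm eq}$ be the infimum over strategies with revision times $jT/n$, $0\le j<n$. In this section,
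$$\varepsilon=\sqrt{2\log n/n}.$$

**Theorem 8.** *Assume (A1), (A2) and, under (S), also (A3′). Then*
$$\lim_{n\to\infty}\frac{\mathcal L_n^{\rm sc}}{\varepsilon}=I^{3/2},\qquad\lim_{n\to\infty}\frac{\mathcal L_n^{\rm eq}}{\varepsilon}=\sqrt T\,\mathbb E\int_0^Tw_ts_t\,dt .$$

These assumptions remain in force for the rest of the section. A sequence of schedules is *fine* if $\tau_{j+1}-\tau_j\le K/n$ and $\mathbb EN\le Kn$ for some constant $K$. For $t\in[\tau_j,\tau_{j+1})$, with the last interval taken closed, write
$$\underline t=\tau_j,\qquad\varphi^n_t=n(\tau_{j+1}-\tau_j),\qquad\nabla X_t=X_t-X_{\underline t}.$$
The following lemma is proved in Appendix A.

**Lemma 9.** *Let $\pi^n$ be strategies on fine schedules, with values in $[0,1]$ under (S). Then*

1. $\sup_t\mathbb E|\nabla G_t|^4\le Cn^{-2}$;
2. $\varepsilon^{-1}\sup_t|\nabla G_t-\zeta_{\underline t}\nabla\bar W_t|\to0$ *in $L^1$;*
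3. $\sup_t\big(\varepsilon^{-1}|\nabla G_t|-|\zeta_{\underline t}|\sqrt{\varphi_t^n}\big)^+\to0$ *in $L^1$.*

Let $\mathbf u_j=\xi_{\tau_j}/s_{\tau_j}$, or a fixed unit vector if $s_{\tau_j}=0$. For $\delta\in(0,\frac13)$, call an index $j<N$ *steep* if
$$\mathbf u_j(\bar W_{\tau_{j+1}}-\bar W_{\tau_j})\le-(1-\delta)\,\varepsilon\sqrt{\varphi^n_{\tau_j}} .$$
The length of the interval is known at $\tau_j$. Hence, given $\mathcal F_{\tau_j}$, this event has probability
$$q_n=\mathbb P\big(\mathcal N(0,1)\ge(1-\delta)\sqrt{2\log n}\big),\qquad\text{and}\qquad nq_n\to\infty .$$

### 5.1. The Lower Bound

**Proposition 10.** *Let $\pi^n$ be strategies on fine schedules with $\mathcal L(\pi^n)=O(\varepsilon)$. Then*
$$\liminf_n\Big(\frac{\mathcal L(\pi^n)}\varepsilon-\mathbb E\int_0^Tw_ts_t\sqrt{\varphi^n_t}\,dt\Big)\ge0 .$$

*Proof.* We use the processes of Lemmas 3 and 4. Under (S), (A3′) implies $\pi^n\le1$ on $\{\theta=T\}$ for large $n$. On this event, $\pi^n$ agrees with the strategy that chooses $\pi^n_{\tau_j}\wedge1$ at $\tau_j$. We may therefore use Lemma 9 on $\{\theta=T\}$.

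Call $j<N$ *thin* if, at time $\tau_j$,
$$s\sqrt{\varphi^n}\ge\delta\qquad\text{and}\qquad H<(1-3\delta)\,\varepsilon s\sqrt{\varphi^n}.$$
This event belongs to $\mathcal F_{\tau_j}$. Let $m_n$ be the number of thin indices, and $m'_n$ the number of those that are also steep.

*Step 1: the sequence $(m_n')$ is tight.* For a thin index, on $\{\theta=T\}$,
$$|G_{\tau_j}|\le D_{\tau_j}+H_{\tau_j}\le C_k(1+\Sigma)\varepsilon .$$
By (4), we may thus replace $\zeta_{\tau_j}$ by $\xi_{\tau_j}$ in Lemma 9(2), uniformly over thin indices and with an error that is $o(\varepsilon)$ in probability. If $j$ is also steep, then $dF\le C_k\varepsilon\,dt$ gives
$$0\le H_{\tau_{j+1}-}\le-2\delta\varepsilon s_{\tau_j}\sqrt{\varphi^n_{\tau_j}}+(M_{\tau_{j+1}}-M_{\tau_j})+o(\varepsilon),$$
with the same uniformity. So, outside an event of probability $\mathbb P(\theta<T)+o(1)$, each thin and steep index satisfies $M_{\tau_{j+1}}-M_{\tau_j}\ge\delta^2\varepsilon$. However,
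$$\mathbb E\sum_j(M_{\tau_{j+1}\wedge\theta}-M_{\tau_j\wedge\theta})^2\le C_k\varepsilon^2 .$$
Consequently,
$$\limsup_n\mathbb P(m_n'>y)\le\sup_n\mathbb P(\theta<T)+\frac{C_k}{\delta^4y}.$$
Letting first $y$ and then $k$ tend to infinity proves tightness.

*Step 2: thin intervals take up a vanishing amount of time.* Conditioning successively on the $\mathcal F_{\tau_j}$ and using Fatou's lemma, we get
$$\mathbb E\exp\big((1-e^{-1})q_nm_n-m'_n\big)\le1 .$$
Hence $(q_nm_n)$ is tight. Since $nq_n\to\infty$, the total length of the thin intervals, at most $Km_n/n$, tends to zero in probability. As $\delta$ is arbitrary,
$$\big(s_{\underline t}\sqrt{\varphi^n_t}-H_{\underline t}/\varepsilon\big)^+\to0\quad\text{in }dt\otimes\mathbb P\text{-measure}.$$

*Step 3: conclusion.* Lemma 4 gives $\mathbb E\int_0^\theta|\nabla D_t|dt\le C_k\varepsilon n^{-1/2}$. By Lemma 9(1), $\nabla G/\varepsilon\to0$ in measure on $\{\theta=T\}$. Letting $k\to\infty$, we see that $\nabla H/\varepsilon\to0$ in measure. Since $s$ is continuous, also $(s_t\sqrt{\varphi^n_t}-H_t/\varepsilon)^+\to0$ in measure. This expression is at most $\sqrt K s_t$, so the claim follows from (6) by dominated convergence. ∎

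### 5.2. The Upper Bound

**Proposition 11.** *Let $\varphi$ be continuous, adapted, bounded and bounded away from zero. On the schedule $\tau_{j+1}=(\tau_j+\varphi_{\tau_j}/n)\wedge T$, the infimum of the loss is at most*
$$\varepsilon\,\mathbb E\int_0^Tw_ts_t\sqrt{\varphi_t}\,dt+o(\varepsilon).$$
*Moreover, $\limsup_n\mathbb EN/n\le\mathbb E\int_0^T\varphi_t^{-1}dt$.*

*Proof.* The last assertion follows from $N\le1+n\int_0^T\varphi_{\underline t}^{-1}dt$. In particular, the schedules are fine.

Fix $k$, and put $b=(s\wedge k)\sqrt\varphi$ and $U=Y+\varepsilon J^b$. At each revision set $\Upsilon=(U-\varepsilon b)^+$. Then $|G_{\underline t}|\le C_k\varepsilon$. Under (S), the strategy therefore takes values in $[0,1]$ for large $n$, and Lemma 9 applies.

If $\Upsilon_{\underline t}=0$, then $\Upsilon_t=0\le U_t$. Otherwise,
$$\Upsilon_t-U_t=-\varepsilon b_{\underline t}-\nabla G_t-\varepsilon\nabla J^b_t .$$
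The process $J^b$ is bounded and continuous, and $\varphi_t^n\le\varphi_{\underline t}$. Hence Lemma 9(3) and (4) yield
$$\limsup_n\varepsilon^{-1}\,\mathbb E\sup_t(\Upsilon_t-U_t)^+\le\|\varphi\|_\infty^{1/2}\,\mathbb E\sup_t(s_t-k)^+.$$
In both cases,
$$U_t-\Upsilon_t-\varepsilon b_t\le\varepsilon|\nabla b_t|+\varepsilon|\nabla J^b_t|+|\nabla G_t| .$$
By Lemma 9(1), the third term in (7) is $o(\varepsilon)$ and the fourth is $O(\varepsilon^2)$. Now let $k\to\infty$. ∎

*Proof of Theorem 8.* The equidistant case follows from Propositions 10 and 11 with $\varphi^n=\varphi=T$.

Next, take scheduled strategies with $\mathbb EN\le n$ and loss $O(\varepsilon)$. Fix $K$ and subdivide each interval into steps of length $K/n$ and a remainder. The added revisions leave the position unchanged. The new schedules are fine and satisfy
$$\mathbb E\int_0^T\frac{dt}{\varphi^n_t}\le1+\frac TK .$$
Hölder's inequality gives
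$$I\le\Big(\mathbb E\int_0^Tw_ts_t\sqrt{\varphi^n_t}\,dt\Big)^{2/3}(1+T/K)^{1/3}.$$
By Proposition 10, and letting $K\to\infty$, we obtain $\liminf_n\mathcal L_n^{\rm sc}/\varepsilon\ge I^{3/2}$.

Conversely, let $c>I$ and apply Proposition 11 with
$$\varphi=\frac{c}{\big((ws)^{2/3}\wedge k\big)+1/k}.$$
For large $k$ we have $\mathbb E\int_0^T\varphi^{-1}dt<1$, so that $\mathbb EN\le n$ eventually. By dominated convergence, $\mathbb E\int_0^Tws\sqrt\varphi\,dt\to\sqrt c\,I$ as $k\to\infty$. Finally, let $c\downarrow I$. ∎

### 5.3. Sampling the Indifference Strategy

**Theorem 12.** *Under the assumptions of Theorem 8, let $\hat\pi^n$ be the strategy that is reset to $\hat\pi$ at the times $jT/n$. Then*
$$\lim_{n\to\infty}\frac{\mathcal L(\hat\pi^n)}{\varepsilon}=\sqrt T\,\sup_{\tau\le T}\mathbb Es_\tau .$$
*Unless $s\equiv0$, this is strictly larger than the limit of $\mathcal L_n^{\rm eq}/\varepsilon$.*

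*Proof.* Here $G=\nabla G$ and $\zeta_{\underline t}=\xi_{\underline t}$. By (1), (2), the bound $|\partial_yf|\le C\sigma^2$ and Lemma 9(1),
$$\mathcal L(\hat\pi^n)=\sup_\tau\mathbb E[-G_\tau]+O(n^{-1/2}).$$
Lemma 9(3) and the continuity of $s$ give the upper bound. They also show that $\sup_t|G_t|/\varepsilon$ is uniformly integrable.

For the lower bound, fix a stopping time $\tau\le T-\delta$ and put
$$\tau^{(n)}=\inf\big\{t\ge\tau:-G_t\ge\varepsilon\sqrt T\,((1-\delta)s_t-\delta)\big\}\wedge T .$$
The indices are steep independently with probability $q_n$, and $nq_n\to\infty$. With probability tending to one, every interval of a given length therefore contains a steep grid interval. By Lemma 9(2), with probability tending to one, the inequality defining $\tau^{(n)}$ holds shortly before the end of every steep interval. Hence $\tau^{(n)}\to\tau$ in probability.

By right-continuity, that inequality holds at $\tau^{(n)}$ on $\{\tau^{(n)}<T\}$. Uniform integrability now gives
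$$\liminf_n\varepsilon^{-1}\mathbb E[-G_{\tau^{(n)}}]\ge\sqrt T\big((1-\delta)\mathbb Es_\tau-\delta\big).$$
Apply this to $\tau\wedge(T-\delta)$ for an arbitrary $\tau\le T$, and let $\delta\to0$.

For the last assertion, put $T_y=\inf\{t:\int_0^t\eta_u\,du>y\}\wedge T$. A change of variables gives
$$\mathbb E\int_0^Tw_ts_t\,dt=\int_0^\infty e^{-y}\,\mathbb E\big[s_{T_y}\mathbf 1_{\{T_y<T\}}\big]dy .$$
The expectation on the right is at most $\sup_\tau\mathbb Es_\tau$ and tends to zero as $y\to\infty$. ∎

## 6. The Markovian Case

We first consider Heston's model with a linear market price of risk:
$$dz_t=\kappa(\bar z-z_t)\,dt+\varsigma\sqrt{z_t}\,d\hat W_t,\qquad\sigma_t=\sqrt{z_t},\qquad\pi^M\equiv\alpha .$$
Here $\kappa,\bar z,\varsigma,z_0$ and $\alpha$ are arbitrary positive constants. This includes the jump-free example (c) of [5, Section 7.1]. The next result is proved in Appendix B.

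**Proposition 13.** *Assumptions (A1) and (A2) hold, and $\hat\pi<\alpha$. In particular, (A3) holds if $\alpha<1/l$, and (A3′) holds if $\alpha<1$. We have $Y_t=v(t,z_t)$ for a function $v$ that does not depend on $\rho$, and*
$$s_t^2=z_t\Big(\varsigma^2v_x(t,z_t)^2-2\iota\rho\varsigma\,v_x(t,z_t)\,a(\hat\pi_t)+\iota\,a(\hat\pi_t)^2\Big),\tag{11}$$
*with $s_t=0$ if $z_t=0$ or $t=T$. Under (P), both $I$ and $\mathbb E\int_0^Tws\,dt$ are positive. Under (S) with $\alpha<1$, both are strictly decreasing in $\rho$, and hence positive for $\rho<1$.*

*Example 14 (constant coefficients).* Let $\sigma>0$ and $\pi^M=\alpha>0$ be constant. Then $Z=0$, and $\hat\pi$ solves
$$\hat\pi'=-\tfrac12\sigma^2(\alpha-\hat\pi)^2(1/l-\hat\pi),\qquad\hat\pi_T=0 .$$
Under (P), hold $\hat\pi_{(j+1)T/n}$ on the $j$-th grid interval. Then $0\le G\le C/n$, and Lemma 5 with $b=0$ bounds the loss by $C/n$. The slower rates under (P) are thus caused by the randomness of the coefficients.

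Under (S) with $\alpha<1$, price movements alone cause the slower rates. The differential equation gives $\Gamma_t=(\alpha-\hat\pi_0)^2/(\alpha-\hat\pi_t)^2$, so that
$$w_ts_t=\sigma^3(\alpha-\hat\pi_0)^2\,\frac{\hat\pi_t(1-\hat\pi_t)}{\alpha-\hat\pi_t}>0\qquad\text{for }t<T .$$

*Remark 15 (trading after the crash).* Our lower bounds allow continuous trading after the crash. Suppose that $\pi^M=\alpha$ is constant, with $\alpha\le1$ under (S). Reset the fraction to $\alpha$ at the crash and at the subsequent points of an equidistant grid with $m$ dates. By the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, the additional loss satisfies
$$\tfrac12\,\mathbb E\int_\tau^T\sigma_t^2(\pi_t-\alpha)^2dt\le C/m,$$
uniformly in $\tau$. For $m=\lceil n^{3/4}\rceil$, both this loss and the additional revisions are negligible. Theorem 6 then also holds when post-crash revisions count towards the budget.

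## Appendix A. Proof of Lemma 9

For fixed $t$, the time $\underline t$ is a stopping time, because $\{\tau_j\le t<\tau_{j+1}\}\in\mathcal F_{\tau_j}$. In (3) we have $|\zeta|\le C\Sigma$ and $|\mu|\le C\Sigma^2$. Assertion 1 follows from the Burkholder–Davis–Gundy inequality.

For a progressively measurable row vector process $g$, put
$$Q_n(g)=\sup_t\frac1{\varepsilon\sqrt{\varphi_t^n}}\Big|\int_{\underline t}^tg_u\,d\bar W_u\Big| .$$
Apply the exponential martingale inequality on each interval, conditionally on $\mathcal F_{\tau_j}$, and sum over $j$. For $c,y>0$ this gives
$$\mathbb P\Big(Q_n(g)>cy,\ \sup_t|g_t|\le c\Big)\le2\,\mathbb EN\;n^{-y^2}\le2Kn^{1-y^2}.\tag{12}$$
If $|g|\le C\Sigma$, it follows for $y\ge1$ and $n\ge2$ that
$$\mathbb P(Q_n(g)>y)\le\mathbb P(C\Sigma>y^{3/4})+2K\,2^{1-\sqrt y}.$$
Thus $Q_n(g)$ is bounded in $L^2$, uniformly over such $g$.

Applied to the equation for $\pi^n$, this shows that $\sup_t|\nabla\pi^n_t|\to0$ in probability. Since $Z$ and $\sigma$ are continuous, also $\sup_t|\nabla\zeta_t|\to0$ in probability. By (12), $Q_n(\nabla\zeta)\to0$ in probability, and hence in $L^1$. The drift contributes at most $C\Sigma^2/n$. This proves assertion 2.

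Finally, write $\zeta_{\underline t}=|\zeta_{\underline t}|\,g_t$ with unit vectors $g_t$ that are constant on each interval. By (12), $(Q_n(g)-1)^+$ tends to zero in probability and is bounded in $L^2$. Its product with $\Sigma$ therefore tends to zero in $L^1$. Together with assertion 2, this proves assertion 3. ∎

## Appendix B. Proof of Proposition 13

The function $g(y)=\frac12\big((\alpha-p(y^+))^+\big)^2$ is bounded, Lipschitz and non-increasing. Consider the BSDE with generator $z_tg(y)$ and terminal value zero. The generator is continuous and non-increasing in $y$ and is dominated by a square integrable process. By [3, Theorem 4.2], there is a unique square integrable solution $(Y,Z)$, and $Y\ge0$.

If $\alpha<1/l$, the constant $y^*=p^{-1}(\alpha)$ solves the same equation with terminal value $y^*$. Linearizing the difference gives
$$y^*-Y_t=y^*\,\mathbb E_t\,e^{-\int_t^T\gamma_udu}>0$$
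for some process $0\le\gamma\le Cz$. Hence $\hat\pi<\alpha$, which is automatic if $\alpha\ge1/l$. Therefore $(Y,Z)$ solves (2). Moreover, $Y_t>0$ for $t<T$, and $w>0$ on $\{z>0\}$.

Let $v(t,x)$ be the value at time $t$ of the solution with $z_t=x$. It does not depend on $\rho$. For $x<x'$, the corresponding variance processes satisfy $z\le z'$ and $\mathbb E[z'_u-z_u]=e^{-\kappa(u-t)}(x'-x)$. Another linearization, again with some $0\le\gamma\le Cz$, yields for $t<T$
$$0<v(t,x')-v(t,x)=\mathbb E\int_t^Te^{-\int_t^u\gamma}\,g(Y'_u)(z'_u-z_u)\,du\le g(0)(T-t)(x'-x).\tag{13}$$
By time homogeneity, comparing two horizons in the same way gives
$$|v(t,x)-v(t',x)|\le C(1+x)|t-t'| .$$
Uniqueness, applied first to initial values with finitely many outcomes and then extended by the Lipschitz estimate, gives $Y_t=v(t,z_t)$. The same holds from every starting point.

Let $\mathcal G$ be the generator of $z$, and take a bounded space-time rectangle on which $x$ stays away from zero. On it, the linear equation
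$$\partial_t\tilde v+\mathcal G\tilde v=-x\,g(v)$$
is uniformly parabolic with Hölder continuous coefficients and right-hand side. It has a classical solution with the continuous terminal and lateral data $v$, see [8, Chapter 3]. Since $v(t,z_t)+\int_0^tz_ug(Y_u)du$ is a martingale, Itô's formula and optional stopping give $\tilde v=v$. Thus $v\in C^{1,2}([0,T)\times(0,\infty))$.

The zero set of $z$ has Lebesgue measure zero, so we may take
$$Z_t=\big(\varsigma\sqrt{z_t}\,v_x(t,z_t),\,0\big),$$
extended by zero where $z_t=0$ or $t=T$. This process is continuous, because $0\le v_x\le g(0)(T-t)$ by (13). All moments of $\sup_tz_t$ are finite. This proves (A1), (A2) and (11).

By (13), $v_x>0$ on a non-empty open set. For $t>0$, the variable $z_t$ has a positive density on $(0,\infty)$. Hence $w_t\,v_x(t,z_t)>0$ on a set of positive $dt\otimes\mathbb P$-measure, which proves the assertion for (P). If $\alpha<1$, then $a(\hat\pi_t)>0$ for $t<T$. Since $w$, $z$ and $\hat\pi$ do not depend on $\rho$, the assertion for (S) follows from (11). ∎
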